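# Near-Optimal Quantum Estimation of Rényi Entropy in Both Alphabet Size and Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many quantum queries are needed to estimate the $\alpha$-Rényi entropy of a distribution on $n$ labels to additive error $\epsilon$. For $0<\alpha<1$ we give an algorithm with $\widetilde O\big((n/\epsilon)^{\frac1{2\alpha}}+n^{\frac{1-\alpha}{2\alpha}}/\epsilon\big)$ queries. For $\alpha>1$ we give one with $\widetilde O\big(n^{\gamma}/\epsilon^{1-\gamma}+n^{\frac{\alpha-1}{2\alpha}}/\epsilon\big)$ queries, where $\gamma<3/4$ is explicit and equals $1/2$ for $\alpha\le4$. Matching lower bounds hold jointly in $n$ and $\epsilon$ for every $\alpha\notin\{1,2,3\}$ under purified access, and for all but finitely many $\alpha$ under pure-state access. The algorithms generate coherent states through the adversary bound. The lower bounds replace the input amplitudes by tridiagonal matrices.

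## I. Introduction

**Motivations.** For a distribution $\mathbf p$ on $[n]$ and an order $\alpha\ne1$, the Rényi entropy is
$$H_\alpha(\mathbf p)=\frac{\log P_\alpha(\mathbf p)}{1-\alpha},\qquad P_\alpha(\mathbf p)=\sum_{i=1}^np_i^\alpha .$$
The number of classical samples needed to estimate it is now well understood [6, 7]. The quantum problem was first studied by Li and Wu [2]. The main theorem of Wang, Zhang and Li [1] gives the query bounds
$$\widetilde O\Big(\frac{n^{1-\frac1{2\alpha}}}{\epsilon}+\frac{\sqrt n}{\epsilon^{1+\frac1{2\alpha}}}\Big)\quad(\alpha>1),\qquad \widetilde O\Big(\frac{n^{\frac1{2\alpha}}}{\epsilon^{1+\frac1{2\alpha}}}\Big)\quad(0<\alpha<1).$$
These were improved by Chen et al. [3] and then by Xiong, Gao, Wang and Li [4], who obtained near-optimal bounds for $\alpha\le1/2$ under purified access. For every non-integer $\alpha>1/2$, their upper and lower bounds are polynomially far apart. This paper closes those gaps.

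**Contributions.** We use the pure-state oracle and the purified oracle,
$$U_{\rm pure}|\mathbf 0\rangle=\sum_i\sqrt{p_i}\,|i\rangle,\qquad U_p|\mathbf 0\rangle=\sum_i\sqrt{p_i}\,|i\rangle|\phi_i\rangle,$$
where the $|\phi_i\rangle$ are unknown unit vectors. A query is a call to the oracle or its inverse, possibly controlled. An algorithm for $U_p$ also works for $U_{\rm pure}$.

For $\alpha>1$ define
$$\gamma_j=1-\frac{1+(j+1)/\alpha}{4-2^{1-j}}\quad(j=0,1,2,\dots),\qquad \gamma=\max\{\tfrac12,\gamma_0,\gamma_1,\dots\}.\tag{1}$$
We have $\gamma_0<1/2$, and for $j\ge1$ the inequality $\gamma_j\ge1/2$ is equivalent to $\alpha\ge(j+1)/(1-2^{-j})$. Hence $\gamma=1/2$ exactly when $\alpha\le4$, and $\gamma$ approaches $3/4$ from below as $\alpha\to\infty$. Put
$$Q_\alpha(n,\epsilon)=\begin{cases}\Big(\dfrac n\epsilon\Big)^{\frac1{2\alpha}}+\dfrac{n^{\frac{1-\alpha}{2\alpha}}}{\epsilon},&0<\alpha<1,\\[2ex] \dfrac{n^{\gamma}}{\epsilon^{1-\gamma}}+\dfrac{n^{\frac{\alpha-1}{2\alpha}}}{\epsilon},&\alpha>1.\end{cases}$$

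**Theorem 1 (Main theorem).** *Fix $\alpha>0$ with $\alpha\ne1$. Consider estimating $H_\alpha(\mathbf p)$ to additive error $\epsilon$ with probability at least $2/3$.*

1. *For all $n\ge2$ and $\epsilon\in(0,1)$, it suffices to make $\widetilde O(Q_\alpha(n,\epsilon))$ queries to $U_p$ or to $U_{\rm pure}$.*
2. *For all $n\ge n_0(\alpha)$ and $0<\epsilon\le\epsilon_0(\alpha)$, it is necessary to make $\widetilde\Omega(Q_\alpha(n,\epsilon))$ queries to $U_p$ if $\alpha\notin\{2,3\}$. The same holds for $U_{\rm pure}$ if $\alpha\ge4$ or $2\alpha\notin\mathbb Z$.*

The table compares this with [4], for non-integer orders and purified access. Write $\mathsf v=n^{|1-\alpha|/(2\alpha)}/\epsilon$.

| Order | Upper bound [4] | Lower bound [4] | Theorem 1 (tight) |
|---|---|---|---|
| $0<\alpha\le\frac12$ | $(n/\epsilon)^{1/(2\alpha)}$ | $(n/\epsilon)^{1/(2\alpha)}$ | the same |
| $\frac12<\alpha<1$ | $n^{1/(2\alpha)}/\epsilon$ | $(n/\epsilon)^{1/(2\alpha)}+\mathsf v$ | $(n/\epsilon)^{1/(2\alpha)}+\mathsf v$ |
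| $1<\alpha<2$ | $\sqrt n/\epsilon$ | $\sqrt n/\epsilon^{1/(2\alpha)}+\mathsf v$ | $\sqrt{n/\epsilon}+\mathsf v$ |
| $2<\alpha<4$ | $n^{1-1/\alpha}/\epsilon$ | $\sqrt n/\epsilon^{1/(2\alpha)}+\mathsf v$ | $\sqrt{n/\epsilon}+\mathsf v$ |
| $\alpha>4$ | $n^{1-1/\alpha}/\epsilon$ | $\sqrt n/\epsilon^{1/(2\alpha)}+\mathsf v$ | $n^\gamma/\epsilon^{1-\gamma}+\mathsf v$ |

For example, take $\alpha=3/2$ and $\epsilon=n^{-1/2}$. Up to logarithms, [1] uses $n^{7/6}$ queries, [4] places the complexity between $n^{2/3}$ and $n$, and the true value is $n^{3/4}$.

Theorem 1 concerns queries only. Unlike the algorithms of [1], ours are not claimed to be gate-efficient.

**Techniques.** As in [1, 3, 4], we split $p^\alpha$ over scales of $p$. Those works then run singular value transformation inside amplitude estimation, which multiplies the two costs. We instead attach a weak coherent state to every label, and then write the desired sum into one further coherent state. The costs of these two stages add. If the labels' states have intensity $\theta$, the first cost grows like $\sqrt\theta$ and the second like $1/(\epsilon\sqrt\theta)$. Balancing them gives the dependence $1/\sqrt\epsilon$. For larger $\alpha$, the first stage is assisted by tensor powers of the amplitudes. Their weights follow the recursion in Belovs's $k$-distinctness algorithm [13].

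For the lower bounds, each amplitude becomes a tridiagonal matrix acting on its own register. Queries move these registers along a path, and few of them get far. A perturbation at the far end of the path is therefore hard to detect, although it changes the entropy.

**Related work.** The access models are compared in [8, 9]. Integer orders admit special algorithms [2, 19]. For $1/2<\alpha<1$, the Tsallis entropy estimator of Gao, Xiong and Li [5] gives a further bound at high precision, which we improve in Section VII.

Our algorithms rest on the adversary bound for state conversion [10, 11], with the proof of Belovs and Yolcu [12]. Belovs [9] used this bound to distinguish two given distributions. The counting argument in Lemma 7 is an analogue of compressed-oracle arguments for multi-collisions and $k$-distinctness [14, 15, 16]. For string oracles, high-order differences and moment matching are used for quantum lower bounds in [17] and [18]. Sections VI-C and VI-B use related ideas.

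**Open questions.**

- What is the complexity at the excluded orders? Some exception is necessary. Since $P_{1/2}/\sqrt n$ is the overlap of $U_{\rm pure}|\mathbf 0\rangle$ with the uniform state, $O(\sqrt n/\epsilon)$ pure-state queries suffice at $\alpha=1/2$.
- Can the same query bounds be reached with a comparable number of gates?

**Organization.** Section II collects tools and Section III builds the algorithm. Sections IV and V prove part 1 of Theorem 1, and Section VI proves part 2. Section VII treats Tsallis entropy.

**Notation.** Constants in $O(\cdot)$ and $\lesssim$ depend only on $\alpha$. A tilde hides powers of $\log(n/\epsilon)$. Inner products are conjugate-linear in the first argument. We write the prepared state as $\psi=\sum_i|i\rangle\otimes a_i$, so that $\|a_i\|^2=p_i$. A second input is $\psi'=\sum_i|i\rangle\otimes b_i$.

## II. Preliminaries

### A. Coherent states

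For a vector $v$ in a Hilbert space, let $\Phi(v)=e^{-\|v\|^2/2}\bigoplus_{k\ge0}v^{\otimes k}/\sqrt{k!}$. Then
$$\langle\Phi(v),\Phi(w)\rangle=e^{-D(v,w)/2},\qquad D(v,w):=\|v\|^2+\|w\|^2-2\langle v,w\rangle .$$
We use two standard facts. First, the displaced one-particle vector $\Phi(v;\rho)=(\hat a^\dagger(\rho)-\langle v,\rho\rangle)\Phi(v)$, where $\hat a^\dagger$ is the creation operator, has norm $\|\rho\|$ and satisfies
$$\langle\Phi(v;\rho),\Phi(w)\rangle=\langle\rho,w-v\rangle\,\langle\Phi(v),\Phi(w)\rangle .\tag{2}$$
In particular it is orthogonal to $\Phi(v)$. Second, for a unit vector $e$, a quadrature measurement of $\Phi(v)$ returns $\operatorname{Re}\langle e,v\rangle$ plus centered Gaussian noise of variance $1/4$.

### B. State generation

Use a flag qubit to adjoin a known unit vector $\bot$ orthogonal to all input states. Two controlled queries implement the reflection $O_\psi=I-(\bot-\psi)(\bot-\psi)^\dagger$, which exchanges $\bot$ and $\psi$. The following form of the adversary bound [10, 11, 12] is proved in the Appendix.

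**Lemma 1.** *Let $\psi,\psi'$ range over a finite set of inputs. Suppose that unit vectors $\Theta_\psi$ and vectors $u_\psi,v_\psi$ satisfy*
$$1-\langle\Theta_\psi,\Theta_{\psi'}\rangle=\langle u_\psi,(\psi-\psi')\otimes v_{\psi'}\rangle+\overline{\langle u_{\psi'},(\psi'-\psi)\otimes v_{\psi}\rangle}\tag{3}$$
*and $\max\|u_\psi\|\cdot\max\|v_\psi\|\le T$. Then $\Theta_\psi$ can be prepared to any fixed accuracy with $O(1+T)$ controlled uses of $O_\psi$.*

## III. Main Algorithm

### A. Estimating sums from certificates

Fix a known set $\mathcal I$ of labels and a compact set of promised inputs. For a complex function $R(a,b)$ write
$$[R]_\pm(a,b)=\langle a,a-b\rangle R(a,b)\pm\overline{\langle b,b-a\rangle R(b,a)} .$$
Let $\varphi$ be a continuous map into a Hilbert space. Call $R$ *$\varphi$-affine* if
$$R(a,b)=R(a,a)+\langle\rho(a),\varphi(b)-\varphi(a)\rangle$$
for a given map $\rho$. In that case define
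$$\operatorname{cost}(R)^2=\sup_\psi\sum_{i\in\mathcal I}p_i\big(|R(a_i,a_i)|^2+\|\rho(a_i)\|^2\big).$$
The cost obeys the triangle inequality.

**Definition 1.** A *certificate* for a continuous real function $g$ is a triple $(\varphi,R,S)$, with $R$ and $S$ both $\varphi$-affine, such that
$$D(\varphi(a),\varphi(b))=[R]_+(a,b),\qquad g(a)-g(b)=[S]_-(a,b).$$
Its cost is $\operatorname{cost}(R)+\operatorname{cost}(S)$.

**Proposition 1.** *Suppose $g$ has a certificate of cost $T$, and fix a unit vector $e$. Consider the numbers $\sum_{i\in\mathcal I}g(a_i)$ and $\operatorname{Re}\langle e,\varphi(a_i)\rangle$ for $i\in\mathcal I$, each with independent Gaussian noise of variance $1/4$. They can be sampled jointly, to total variation distance $1/100$, with $O(1+T)$ queries.*

*Proof.* Let $g_\psi=\sum_{i\in\mathcal I}g(a_i)$. For $r\in[0,1]$ put
$$v_\psi(r)=\bigotimes_{i\in\mathcal I}\Phi(r\varphi(a_i)),\qquad \tilde v_\psi(r)=v_\psi(1)\otimes\Phi(rg_\psi).$$
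We prepare $\Theta_\psi=\tilde v_\psi(1)$ and measure quadratures.

Let $G_r=\langle v_\psi(r),v_{\psi'}(r)\rangle$ and $\tilde G_r=\langle\tilde v_\psi(r),\tilde v_{\psi'}(r)\rangle$. Since $G_0=1$ and $\tilde G_0=G_1$, differentiating in $r$ gives
$$1-\tilde G_1=\int_0^1 rG_r\sum_i[R]_+(a_i,b_i)\,dr+\int_0^1r(g_\psi-g_{\psi'})\tilde G_r\sum_i[S]_-(a_i,b_i)\,dr.\tag{4}$$

Replace the $i$th factor of $v_\psi(r)$ by
$$r\,\overline{R(a_i,a_i)}\,\Phi(r\varphi(a_i))+\Phi(r\varphi(a_i);\rho(a_i)),$$
and call the result $\chi^R_{\psi,i}(r)$. Its squared norm is at most $|R(a_i,a_i)|^2+\|\rho(a_i)\|^2$. By (2), its inner product with $v_{\psi'}(r)$ is $rR(a_i,b_i)G_r$. Define $\chi^S_{\psi,i}$ in the same way, and set
$$u_\psi(r)=\sum_{i\in\mathcal I}|i\rangle\otimes a_i\otimes\chi^R_{\psi,i}(r),\qquad \tilde u_\psi(r)=\sum_{i\in\mathcal I}|i\rangle\otimes a_i\otimes\chi^S_{\psi,i}(1)\otimes\Phi(rg_\psi;-1).$$
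Then
$$\langle u_\psi(r),(\psi-\psi')\otimes v_{\psi'}(r)\rangle=rG_r\sum_i\langle a_i,a_i-b_i\rangle R(a_i,b_i),$$
$$\langle\tilde u_\psi(r),(\psi-\psi')\otimes\tilde v_{\psi'}(r)\rangle=r(g_\psi-g_{\psi'})\tilde G_r\sum_i\langle a_i,a_i-b_i\rangle S(a_i,b_i).$$
Adding to each line its conjugate with $\psi$ and $\psi'$ exchanged gives the two integrands of (4). So (3) holds for $u_\psi\oplus\tilde u_\psi$ and $v_\psi\oplus\tilde v_\psi$, viewed as $L^2$ functions of $r$. Their norms are at most $T$ and $\sqrt2$.

Apply Lemma 1 to a finite net of the promised inputs. The number of queries does not depend on the net. The output law is Lipschitz in $\psi$, with a constant depending only on that number, and the target law is uniformly continuous in $\psi$. A fine enough net therefore gives the claim for all promised inputs. ∎

### B. Identities for a single scale

Set
$$J=\lfloor\alpha/2\rfloor,\qquad m=J+1,\qquad h(s)=\frac{s^m}{1+s^m}.$$
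Thus $2J\le\alpha<2m$, and $m\le\alpha$ if $\alpha>1$. For vectors $x,y$ write $s=\|x\|^2$, $t=\|y\|^2$ and $z=\langle x,y\rangle$. Define
$$\sigma(x)=\frac{1\oplus\sqrt2\,x^{\otimes m}\oplus s^m}{1+s^m},\qquad\sigma_0(x)=\frac{x^{\otimes m}\oplus s^m}{1+s^m},\qquad f(x)=\bigoplus_{k=0}^Jx^{\otimes k}\otimes\sigma(x)^{\otimes6}.$$
Note that $\|\sigma(x)\|=1$ and $\|\sigma_0(x)\|^2=h(s)$. Let $A_k(x,y)=\sum_{l=0}^{k-1}s^{k-1-l}z^l$. Since $\langle x,x-y\rangle=s-z$,
$$[A_k]_+=s^k+t^k-2z^k=D(x^{\otimes k},y^{\otimes k}).$$

**Lemma 2.** *There are functions $B(x,y)=\langle\rho_B(x),f(y)\rangle$ and $C(x,y)=\langle\rho_C(x),f(y)\rangle$ such that*
$$D(f(x),f(y))=\Big[B+\sum_{k=1}^JA_k\Big]_+,\qquad h(s)^6-h(t)^6=[C]_-,\qquad D\big(\sigma_0(x)^{\otimes6},\sigma_0(y)^{\otimes6}\big)=[C]_+,$$
*and*
$$s\big(|B(x,x)|^2+\|\rho_B(x)\|^2\big)\lesssim\min\{s^m,s^J\},\qquad s\big(|C(x,x)|^2+\|\rho_C(x)\|^2\big)\lesssim h(s)^6 .$$

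*Proof.* Let $\kappa=\langle\sigma(x),\sigma(y)\rangle$, $\kappa_0=\langle\sigma_0(x),\sigma_0(y)\rangle$ and $F=A_m/((1+s^m)(1+t^m))$. Expanding gives $1-\kappa=[F]_+$ and $h(s)-\kappa_0=(s-z)F$. Take
$$B=2F\sum_{k=0}^Jz^k\sum_{j=0}^5\kappa^j,\qquad C=F\sum_{j=0}^5h(s)^{5-j}\kappa_0^j .$$
Exchanging $x$ and $y$ conjugates $z$, $\kappa$ and $\kappa_0$. Hence
$$[B]_+=2\sum_{k=0}^Jz^k(1-\kappa^6),\qquad[C]_\pm=(h(s)^6-\kappa_0^6)\pm(h(t)^6-\kappa_0^6),$$
and the three identities follow.

Now fix $x$. The functions $1,\kappa,\kappa_0$ are linear functionals of $\sigma(y)$, of norms at most $\sqrt2,\,1,\,\sqrt{h(s)}$. For $0\le r\le2J$, the function $z^r/(1+t^m)$ is a linear functional of $y^{\otimes k}\otimes\sigma(y)$ of norm at most $s^{r/2}$. Here $k=r$ if $r\le J$, and $k=r-m$ otherwise. Each term of $B$ or $C$ is a function of $s$ times one functional of the second kind and five of the first kind. It is therefore a linear functional of $f(y)$.

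For a term of $B$, with $0\le l,k\le J$, the product of $s$ and the squared norm is
$$\lesssim\frac{s^{2m-1-l+k}}{(1+s^m)^2}\le\min\{s^m,s^J\}.$$
For a term of $C$, this product is
$$\lesssim\frac{s^{2m-1-l}}{(1+s^m)^2}\,h(s)^{10-j}\le h(s)^{11-j}\le h(s)^6 .$$
The diagonal values are
$$B(x,x)=\frac{12m\,s^{m-1}\sum_{k\le J}s^k}{(1+s^m)^2},\qquad C(x,x)=\frac{6m\,s^{m-1}h(s)^5}{(1+s^m)^2}.$$
They satisfy the stated bounds, as one sees by treating $s\le1$ and $s\ge1$ separately. ∎

### C. Combining the scales

In this subsection $n\ge2$ is any real number with $|\mathcal I|\le n$. We are given $\epsilon\in(0,1)$ and $P>0$, with the promise $\sum_{i\in\mathcal I}p_i^\alpha\le P$. Put
$$\Lambda=(n/P)^{1/\alpha},\qquad q_i=\Lambda p_i,\qquad N=n\epsilon .$$
Hölder's inequality gives
$$\sum_{i\in\mathcal I}q_i^r\le n\qquad(0\le r\le\alpha).\tag{5}$$
For parameters $c>0$ and $1\le M\le n$, define
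$$w_k=\min\{1,c\}^{1-2^{-k}},\qquad V(\tau)=\min\{1,\tau^\alpha,M^2\tau^{3\alpha}\},\qquad W(\tau)=\begin{cases}1,&\alpha<1,\\ \min\{\tau^m,\tau^J\},&\alpha>1.\end{cases}$$
Call $(c,M)$ *admissible* if, for all $0<\tau\le\epsilon^{-1/\alpha}$,
$$\tau^{k+1-2\alpha}V(\tau)\le N^2c\,w_k\qquad(0\le k\le J),\tag{6}$$
$$\tau^{2-2\alpha}V(\tau)W(\tau)\le N^2c^2.\tag{7}$$

**Proposition 2.** *Let $(c,M)$ be admissible. Each task below can be done with probability at least $9/10$ using $\widetilde O(1+\sqrt{\Lambda nc})$ queries.*

*(a) Under the further promise that $q_i^\alpha\le M$ for all $i\in\mathcal I$, estimate $\sum_{i\in\mathcal I}p_i^\alpha$ to additive error $O(\epsilon P)$.*

*(b) If $M=N$, and with no further promise, output at most $2^8/\epsilon$ labels that include every $i\in\mathcal I$ with $q_i^\alpha>N$.*

*Proof.* Write $T=\sqrt{\Lambda nc}$.

**Tensor powers.** Let
$$\varphi_0(a)=\bigoplus_{k=1}^J\sqrt{w_k}\,(\sqrt\Lambda\,a)^{\otimes k},\qquad\tilde A_k(a,b)=w_k\Lambda^kA_k(a,b).$$
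Then $D(\varphi_0(a),\varphi_0(b))=[\sum_k\tilde A_k]_+$. With $q=\Lambda\|a\|^2$,
$$\tilde A_k(a,b)=\Lambda w_k\sum_{l<k}q^{k-1-l}\big\langle(\sqrt\Lambda\,a)^{\otimes l},(\sqrt\Lambda\,b)^{\otimes l}\big\rangle,$$
so $\tilde A_k$ is $\varphi_0$-affine. The weights are nonincreasing with $w_0=1$, and $2k-1\le\alpha$. By (5),
$$\operatorname{cost}(\tilde A_k)^2\lesssim\Lambda w_k^2\sum_{l<k}\frac1{w_l}\sum_iq_i^{2k-1-l}\lesssim\Lambda n\frac{w_k^2}{w_{k-1}}\le T^2 .$$

**One scale.** Fix $\tau\le\epsilon^{-1/\alpha}$ and put
$$x=\sqrt{\tau\Lambda}\,a,\qquad y=\sqrt{\tau\Lambda}\,b,\qquad\theta=\frac{\tau^{1-2\alpha}V(\tau)}{N^2c}.$$
Condition (6) says that $\theta\tau^k\le w_k$. In particular $\theta\le1$. By Lemma 2, the function $g_\tau(a)=h(\tau q)^6/(N\tau^\alpha)$ has the certificate
$$\varphi_\tau(a)=\varphi_0(a)\oplus\sqrt\theta\,f(x),$$
$$R_\tau=\sum_{k=1}^J\Big(1+\frac{\theta\tau^k}{w_k}\Big)\tilde A_k+\theta\tau\Lambda\,B(x,y),\qquad S_\tau=\frac{\tau\Lambda}{N\tau^\alpha}\,C(x,y).$$

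Let $s_i=\tau q_i$. We have $h(s)^6\le s^r$ for $0\le r\le6m$, and this range includes $r=0,\alpha,3\alpha$. Under the promise of (a), inequality (5) therefore gives
$$\sum_ih(s_i)^6\le nV(\tau),\qquad\sum_i\min\{s_i^m,s_i^J\}\le nW(\tau).\tag{8}$$
By Lemma 2 and (7),
$$\operatorname{cost}(\theta\tau\Lambda B)^2\lesssim\theta\tau\Lambda\,nW(\tau)\le T^2,\qquad\operatorname{cost}(S_\tau)^2\lesssim\frac{\tau\Lambda\,nV(\tau)}{\theta N^2\tau^{2\alpha}}=T^2 .$$
So this certificate has cost $O(T)$.

**Task (a).** Integrate over $\tau\in[(\epsilon/n)^{1/\alpha},\epsilon^{-1/\alpha}]$ against $d\tau/\tau$, a measure of total mass $O(\log(n/\epsilon))$. Let $\varphi=(\varphi_\tau)_\tau$, viewed as an $L^2$ function of $\tau$. Let $g,R,S$ be the integrals of $g_\tau,R_\tau,S_\tau$. Then $(\varphi,R,S)$ is a certificate for $g$, and by Cauchy–Schwarz its cost is $\widetilde O(T)$.

By scaling, $\int_0^\infty h(\tau q)^6\tau^{-\alpha-1}d\tau=K_\alpha q^\alpha$ with $0<K_\alpha<\infty$. By (8), the two omitted ranges of $\tau$ contribute at most $n\epsilon/\alpha$ and $nM^2(\epsilon/n)^2/(2\alpha)$ to the sum of these integrals over $i$. Both are $O(N)$. Thus
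$$\sum_{i\in\mathcal I}g(a_i)=\frac{K_\alpha}{\epsilon P}\sum_{i\in\mathcal I}p_i^\alpha+O(1),$$
and Proposition 1 proves (a).

**Task (b).** Use the single scale $\tau=N^{-1/\alpha}$. Here $V(\tau)=\tau^\alpha$, so (8) needs no further promise. Also $N\tau^\alpha=1$. Append $\sqrt\ell\,\sigma_0(x)^{\otimes6}$ to $\varphi_\tau$ and add $\ell S_\tau$ to $R_\tau$, where $\ell$ is a large multiple of $\log n$. By the third identity of Lemma 2, this is again a certificate, and its cost is $O(\ell T)$.

One coordinate of the appended vector is $\sqrt\ell\,h(s)^6$. With probability at least $9/10$, Proposition 1 thus gives every $h(s_i)^6$ to within $2^{-8}$. Output the labels whose estimate is at least $2^{-7}$. If $q_i^\alpha>N$, then $s_i>1$ and $h(s_i)^6>2^{-6}$, so $i$ is output. Every output label has $h(s_i)^6\ge2^{-8}$, so by (8) there are at most $2^8n/N=2^8/\epsilon$ of them. ∎

### D. Removing the prior bound

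From now on $n$ is again the alphabet size. As in [4], a search over $P$ replaces the annealing of [1].

**Lemma 3.** *Suppose that, given any $\epsilon\in(0,1)$ and any $P\ge P_\alpha(\mathbf p)$, one can estimate $P_\alpha(\mathbf p)$ to within $O(\epsilon P)$ with probability $2/3$ using $\widetilde O(Q_\alpha(n,\epsilon))$ queries. Then part 1 of Theorem 1 holds for $\alpha$.*

*Proof.* Start with $P=n$, and estimate $P_\alpha$ to within $P/8$. If the estimate is at most $3P/8$, then $P_\alpha\le P/2$, so halve $P$ and repeat. Otherwise $P/4\le P_\alpha\le P$. In that case, one more call with precision a small multiple of $\epsilon$ gives $H_\alpha$ to within $\epsilon$.

Since $P_\alpha\ge\min\{1,n^{1-\alpha}\}$, we may abort if $P$ falls below this value. There are then $O(\log n)$ calls. Taking medians of repeated runs makes all of them correct together with probability at least $2/3$. ∎

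## IV. Rényi Entropy Estimation ($\alpha>1$)

**Lemma 4.** *For $\alpha>1$, the pair $(c,M)$ is admissible if*
$$M^{1-\frac{k+1}\alpha}\le N^2c\,w_k\quad(0\le k\le J)\qquad\text{and}\qquad\max\{1,M^{\frac12-\frac2\alpha}\}\le N^2c^2 .$$

*Proof.* For $r\ge0$, the function $\tau^{r-2\alpha}V(\tau)$ increases on $(0,M^{-1/\alpha}]$ and is everywhere at most $\tau^{r-\alpha}$. For $r=k+1\le\alpha$ it is therefore at most $M^{1-r/\alpha}$, which gives (6).

For (7) with $\tau\le1$, take $r=m+2$. The left side of (7) is then at most $\max\{1,M^{1-(m+2)/\alpha}\}$, which suffices because $m>\alpha/2$. For $\tau\ge1$ it is at most $\tau^{2+J-2\alpha}\le1$, because $J\le\alpha-1$. ∎

*Proof of Theorem 1, part 1, for $\alpha>1$.* We verify the hypothesis of Lemma 3. Since $P\ge n^{1-\alpha}$, we have $\Lambda\le n$.

**Light labels.** Suppose $N\ge1$, and take $M=N$ and $c=N^{2\gamma-2}$. Since $\gamma\ge\gamma_k$, definition (1) gives
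$$N^2c\,w_k=N^{2-(1-\gamma)(4-2^{1-k})}\ge N^{1-(k+1)/\alpha}.$$
Also $N^2c^2=N^{4\gamma-2}$, and
$$4\gamma-2\ge\max\{0,4\gamma_1-2\}=\max\Big\{0,\frac43\Big(\frac12-\frac2\alpha\Big)\Big\}.$$
So $(c,M)$ is admissible by Lemma 4.

Apply Proposition 2(b) to $[n]$, obtaining a set $\mathcal H$ of at most $2^8/\epsilon$ labels. Then apply Proposition 2(a) to $[n]\setminus\mathcal H$. Both steps cost $\widetilde O(nN^{\gamma-1})=\widetilde O(n^\gamma/\epsilon^{1-\gamma})$. If $N<1$, skip these steps and put $\mathcal H=[n]$, which has fewer than $1/\epsilon$ labels.

**Heavy labels.** Apply Proposition 2(a) to $\mathcal H$ with $n'=2^8/\epsilon$ in place of $n$. Take $M=n'$ and $c=(n')^{1-1/\alpha}$. The further promise follows from (5). All $w_k$ equal $1$ and $n'\epsilon\ge1$, so Lemma 4 applies. The cost is
$$\widetilde O\big(1+n'P^{-1/(2\alpha)}\big)=\widetilde O\big(n^{\frac{\alpha-1}{2\alpha}}/\epsilon\big).$$

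With probability at least $7/10$, the two estimates add up to $P_\alpha\pm O(\epsilon P)$. ∎

## V. Rényi Entropy Estimation ($0<\alpha<1$)

*Proof of Theorem 1, part 1, for $\alpha<1$.* Here $J=0$. Take $\mathcal I=[n]$, $M=n$ and $c=\epsilon^{-1/\alpha}/n+N^{-2}$.

The left side of (6) is at most $\tau^{1-\alpha}\le1$ for $\tau\le1$. For $1\le\tau\le\epsilon^{-1/\alpha}$ it is at most $\max\{1,\epsilon^{2-1/\alpha}\}$. Both values are at most $N^2c=n\epsilon^{2-1/\alpha}+1$. The left side of (7) is at most $\epsilon^{2-2/\alpha}\le N^2c^2$. So the pair is admissible.

Proposition 2(a) now estimates $P_\alpha$ to within $O(\epsilon P)$ using
$$\widetilde O\Big(1+\Big(\frac nP\Big)^{\frac1{2\alpha}}\Big(\epsilon^{-\frac1{2\alpha}}+\frac1{\epsilon\sqrt n}\Big)\Big)\tag{9}$$
queries. Since $P\ge1$, this is $\widetilde O(Q_\alpha(n,\epsilon))$, and Lemma 3 applies. ∎

## VI. Lower Bounds

Throughout this section $n$ is large, $\epsilon$ is small, and $Q$ is the number of queries of a given estimator.

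### A. Hard oracles and matrix inputs

Let $\nu=\lfloor n/2\rfloor$. Put $\nu'=1$ if $\alpha<1$ and $\nu'=\nu$ if $\alpha>1$. Take the oracle's starting basis state $|0\rangle$ to be different from $|1\rangle,\dots,|\nu\rangle$. Let $U_0$ be a unitary that fixes these $\nu$ states and maps $|0\rangle$ to the uniform state on $\nu'$ other labels. For $\mathbf a\in\mathbb R^\nu$ define
$$E_i=|i\rangle\langle0|-|0\rangle\langle i|,\qquad U(\mathbf a)=U_0\exp\Big(\sum_ia_iE_i\Big),\qquad\mu(\mathbf a)=(\nu')^{\alpha-1}\sum_i|a_i|^{2\alpha}.$$
With $\varrho=\|\mathbf a\|$, we have $\varrho^{2\alpha}\le\mu$ and
$$U(\mathbf a)|0\rangle=\cos\varrho\;U_0|0\rangle+\frac{\sin\varrho}{\varrho}\sum_ia_i|i\rangle .$$
If $\mu\le1$ and all $a_i\ge0$, this is a pure-state oracle. With arbitrary signs it gives a purified oracle, since the signs can be absorbed into the $|\phi_i\rangle$. In both cases
$$(\nu')^{\alpha-1}P_\alpha=\cos^{2\alpha}\varrho+\Big(\frac{\sin\varrho}\varrho\Big)^{2\alpha}\mu .\tag{10}$$

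The first claim of the next lemma is the usual two-point bound (compare [2, 4]).

**Lemma 5.** *We have $Q=\Omega(n^{|1-\alpha|/(2\alpha)}/\epsilon)$. Moreover, there is a constant $C_0$ such that, on valid inputs with $\mu\le1$, one can estimate $\mu$ to within $C_0\epsilon$ with failure probability $\delta$ using $O(Q\log(1/\delta))$ queries.*

*Proof.* Choose $\mathbf a\ge0$ with $\mu=4^{-\alpha}$. Let it have one nonzero entry if $\alpha>1$, and equal entries if $\alpha<1$. Then $\varrho=\frac12\nu^{-|1-\alpha|/(2\alpha)}$. Along $t\mathbf a$ with $1\le t\le2$, the right side of (10) is $\Theta(1)$ and has derivative $2\alpha4^{-\alpha}t^{2\alpha-1}+O(\varrho^2)$. So for some $t=1+O(\epsilon)$ the entropies at $\mathbf a$ and $t\mathbf a$ differ by more than $2\epsilon$. The two oracles differ by $O(\epsilon\varrho)$ in norm, and the hybrid argument gives the first claim.

In particular $Q=\Omega(1/\epsilon)$. Amplitude estimation [20] finds $\varrho$ to within $\epsilon$ with $O(1/\epsilon)$ queries. Solve (10) for $\mu$ and take a median of repetitions. ∎

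We run algorithms on superpositions of inputs. Introduce $\nu$ registers and a real symmetric matrix $X$. Replace $a_i$ by $X_i$, the copy of $X$ on register $i$. In the eigenbasis of $X$, this runs the algorithm on inputs whose entries are eigenvalues of $X$.

Apart from $U_0$, a query evolves the joint state $\Psi$ for unit time by
$$\dot\Psi=\pm\Pi\sum_iX_iE_i\Psi,$$
where $\Pi$ is the projector on the control. All other steps leave the input registers alone. For a matrix $Y$ on one register, it follows that
$$\frac d{dt}\Big\langle\Psi,\sum_iY_i\Psi\Big\rangle=\pm\Big\langle\Psi,\Pi\sum_i[Y,X]_iE_i\Psi\Big\rangle.\tag{11}$$
For a unit vector $u$, let $\mathcal N(u)=\sum_i\|(uu^\dagger)_i\Psi\|^2$. This is the expected number of registers in state $u$.

**Lemma 6.** *For unit vectors $u,v$,*
$$\Big|\Big\langle\Psi,\Pi\sum_i(uv^\dagger)_iE_i\Psi\Big\rangle\Big|\le\sqrt{\mathcal N(u)}+\sqrt{\mathcal N(v)},\qquad\Big\|\sum_i(uu^\dagger)_iE_i\Psi\Big\|\le\sqrt{\mathcal N(u)} .$$

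*Proof.* Let $\Psi^i$ be the component of $\Psi$ with query register $|i\rangle$. The $i$th term of the first sum has modulus at most $\|\Psi^i\|\big(\|(uu^\dagger)_i\Psi\|+\|(vv^\dagger)_i\Psi\|\big)$. Now apply Cauchy–Schwarz. For the second bound, diagonalize the commuting projectors $(uu^\dagger)_i$, and note that a sum of $r$ distinct $E_i$ has norm $\sqrt r$. ∎

**Lemma 7.** *Let orthonormal vectors $e_0,\dots,e_L$ span an invariant subspace on which $X$ is tridiagonal, with off-diagonal entries of modulus at most $\xi$. Suppose that initially $\mathcal N(e_k)=0$ for $k\ge1$. Then throughout a $T$-query algorithm,*
$$\mathcal N(e_k)\le(4\xi T)^{2-2^{1-k}}\,\nu^{2^{-k}} .$$

*Proof.* Let $r_k$ be the maximum over time of $\sum_{l\ge k}\mathcal N(e_l)$, so that $r_0\le\nu$. For $Y=\sum_{l\ge k}e_le_l^\dagger$, the commutator $[Y,X]$ has only the two entries that join $e_{k-1}$ and $e_k$. By (11) and Lemma 6, $r_k\le4\xi T\sqrt{r_{k-1}}$. The claim follows by induction. ∎

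Lemma 5 gives the second term of $Q_\alpha$, so it remains to obtain the first. For $\alpha>1$ the first term is $N^\gamma/\epsilon$, where $N=n\epsilon$. We may then assume
$$N\ge n^{\frac{\alpha-1}{2\alpha}},\tag{12}$$
since otherwise the second term is the larger one.

### B. Perturbing many light labels

The next matrices are truncations of a Stieltjes string with an indeterminate moment problem. For $0\le\eta\le1$, let $Z_\eta$ be the symmetric matrix on $\operatorname{span}(e_0,\dots,e_L)$ with quadratic form
$$\langle x,Z_\eta x\rangle=\sum_{k<L}2^k|y_k-y_{k+1}|^2+(1+\eta)|y_L|^2,\qquad y_k=2^{k/2}x_k.\tag{13}$$
It is positive definite and tridiagonal, and $Z_\eta=Z_0+\eta2^Le_Le_L^\dagger$.

**Lemma 8.** *Fix a non-integer $\beta>0$ and let $L>\beta+1$. Put $\Delta=\langle e_0,(Z_\eta^\beta-Z_0^\beta)e_0\rangle$. With constants depending only on $\beta$,*
$$\|Z_\eta\|\le2^{O(L)},\qquad\|Z_\eta^\beta-Z_0^\beta\|\le2^{O(L)}\eta,\qquad\langle e_0,Z_\eta^\beta e_0\rangle\lesssim1,\qquad|\Delta|\gtrsim\eta .$$

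*Proof.* Inverting the path Laplacian in (13) gives
$$(Z_\eta^{-1})_{jk}=2^{-(j+k)/2}\Big(\frac1{1+\eta}+\sum_{l=\max(j,k)}^{L-1}2^{-l}\Big).$$
Hence $\operatorname{Tr}Z_\eta^{-1}\le6$, and the spectrum lies in $[1/6,O(4^L)]$. This gives the first bound. The second follows from Cauchy's formula and the resolvent identity, on a contour at distance $1/12$ from this interval. The moment $\langle e_0,Z_\eta^{\lceil\beta\rceil}e_0\rangle$ depends on neither $L$ nor $\eta$, so Jensen's inequality gives the third.

Let $G_\eta(v)=((Z_\eta+v)^{-1})_{0L}$. The corner cofactor of a tridiagonal matrix does not involve its diagonal. So for $v\ge0$,
$$G_\eta(v)=\frac{G_\eta(0)}{\det(I+vZ_\eta^{-1})}\ge\frac{2^{-L/2}}{2}\,e^{-6v}.$$
Cauchy's formula and the resolvent identity give
$$\Delta=\frac{\eta2^L}{2\pi\mathrm i}\oint\zeta^\beta G_\eta(-\zeta)G_0(-\zeta)\,d\zeta .$$
The integrand is $O(|\zeta|^{\beta-2L-2})$ at infinity, so we may move the contour onto the two sides of the negative axis. This yields
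$$|\Delta|=\frac{|\sin\pi\beta|}\pi\,\eta2^L\int_0^\infty v^\beta G_\eta(v)G_0(v)\,dv\gtrsim\eta .\qquad∎$$

**Theorem 2.** *Suppose that $2\alpha\notin\mathbb Z$ and the oracle is $U_{\rm pure}$, or that $\alpha\notin\mathbb Z$ and the oracle is $U_p$. Then $Q=\widetilde\Omega((n/\epsilon)^{1/(2\alpha)})$ if $\alpha<1$. If $\alpha>1$ and (12) holds, then $Q=\widetilde\Omega(\sqrt{n/\epsilon})$.*

*Proof.* We first treat $U_{\rm pure}$.

**Construction.** Put $\beta=2\alpha$ and $L=\lceil\log_2\log_2\nu\rceil$, so that $2^{O(L)}$ is polylogarithmic in $n$. We compare $X=bZ_0$ with $X'=bZ_\eta$, both started in $e_0^{\otimes\nu}$. Write $\lambda=(\nu')^{\alpha-1}\nu b^{2\alpha}$. For a small constant $c_1$ and a large constant $C_1$, choose $b$ and $\eta$ so that
$$(\lambda,\eta)=(C_1\epsilon,\,1)\ \text{ if }\alpha<1,\qquad(\lambda,\eta)=(c_1,\,C_1\epsilon/c_1)\ \text{ if }\alpha>1 .$$
For small $\epsilon$ we have $\lambda\le c_1$ and $\eta\le1$. By Lemma 8, the mean of $\mu$ is $O(c_1)$ in both superpositions. So for small $c_1$, inputs with $\mu>1$ have weight at most $10^{-4}$.

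**The two runs end far apart.** Let $\omega=\pi/(\lambda|\Delta|)\lesssim1/(C_1\epsilon)$. Run the estimator of Lemma 5 coherently with $\delta=10^{-4}$. Multiply by $e^{\mathrm i\omega\hat\mu}$, where $\hat\mu$ is its output, and run it backwards. This takes $T=O(Q)$ queries.

Choose $C_1$ so that $\omega C_0\epsilon\le10^{-2}$. The procedure then acts on the initial state as $e^{\mathrm i\omega\mu}$, up to error $1/10$ in norm. With $\vartheta=\omega\lambda/\nu=\pi/(\nu|\Delta|)$, the two ideal final states have inner product
$$\big\langle e_0,e^{-\mathrm i\vartheta Z_0^\beta}e^{\mathrm i\vartheta Z_\eta^\beta}e_0\big\rangle^{\nu}.$$
By Lemma 8, the derivative of the bracket in $\vartheta$ is
$$\mathrm i\big\langle e_0,e^{-\mathrm i\vartheta Z_0^\beta}(Z_\eta^\beta-Z_0^\beta)e^{\mathrm i\vartheta Z_\eta^\beta}e_0\big\rangle=\mathrm i\Delta+O(2^{O(L)}\eta\vartheta).$$
So the bracket equals $1\pm\mathrm i\pi/\nu+O(2^{O(L)}/(\eta\nu^2))$. We have $\eta\nu\ge n^{\Omega(1)}$, using (12) when $\alpha>1$. The inner product is therefore $-1+o(1)$, and the two actual final states are at distance at least $1$.

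**Each query separates them little.** We have $X'-X=b\eta2^Le_Le_L^\dagger$ and $\nu^{2^{-L}}\le2$. By Duhamel's formula and Lemmas 6 and 7, the final distance is at most
$$Tb\eta2^L\max_t\sqrt{\mathcal N(e_L)}\le2^{O(L)}\,\eta\,bT(1+bT).$$
Hence $T=\widetilde\Omega(1/(b\sqrt\eta))$. For $\alpha<1$ we have $b=\Theta((\epsilon/n)^{1/(2\alpha)})$ and $\eta=1$. For $\alpha>1$ we have $b=\Theta(n^{-1/2})$ and $\eta=\Theta(\epsilon)$. This proves the claim for $U_{\rm pure}$.

**Purified access.** Negative eigenvalues are now allowed. Take $\beta=\alpha$. The sum of squares (13) writes $Z_\eta=K_\eta^{\mathsf T}K_\eta$ with $K_\eta$ bidiagonal. Only its last diagonal entry, $2^{L/2}\sqrt{1+\eta}$, depends on $\eta$. In place of $bZ_\eta$ use
$$b\begin{pmatrix}0&K_\eta^{\mathsf T}\\K_\eta&0\end{pmatrix},$$
started in the vector $e_0$ of the first block. The $2\alpha$th power of its absolute value acts on that block as $b^{2\alpha}Z_\eta^\beta$. So the first two steps are unchanged.

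Interleaving the two blocks makes this matrix tridiagonal in a basis $e_0,\dots,e_{2L+1}$. The difference $X'-X$ is a multiple, at most $b\eta2^{L/2}$, of $u_+u_+^\dagger-u_-u_-^\dagger$, where $u_\pm=(e_{2L}\pm e_{2L+1})/\sqrt2$. Since $\mathcal N(u_+)+\mathcal N(u_-)=\mathcal N(e_{2L})+\mathcal N(e_{2L+1})$, the third step gives the same bound. ∎

### C. Adding one heavy label

**Theorem 3.** *If $\alpha\ge4$ and (12) holds, then $Q=\widetilde\Omega(n^\gamma/\epsilon^{1-\gamma})$ for either oracle.*

*Proof.* Since $\gamma_1\ge1/2$, we can fix $j\ge1$ with $\gamma_j=\gamma$. Let $Z$ be the constant matrix $Z_0$ of (13) with $L=j$.

**Construction.** Adjoin a basis vector $e_*$ and put $X=b\,(Z+y\,e_*e_*^\dagger)$. Call the eigenvalue $by$ *heavy* and the others *light*. Choose $b=\Theta(\nu^{-1/2})$ so that each light entry contributes at most $1/(2\nu)$ to $\mu$. Choose $y=\Theta(N^{1/(2\alpha)})$ so that a heavy entry contributes $4C_0\epsilon$. Let $k=\lfloor1/(8C_0\epsilon)\rfloor-1=\Theta(\nu/N)$.

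Inputs with at most $k+1$ heavy entries are positive and have $\mu\le1$. By (12), we have $k\le\nu/2$ and $y\ge2\|Z\|$, and making one light entry heavy raises $\mu$ by more than $2C_0\epsilon$.

Let $\Psi_k$ be the normalized uniform superposition of the products with $k$ factors $e_*$ and all other factors $e_0$. Start the input registers in $(\Psi_k+\Psi_{k+1})/\sqrt2$. Run the estimator of Lemma 5 with $\delta$ a small inverse polynomial in $n$. This takes $T=O(Q\log n)$ queries.

**Progress measure.** Let $u=\Gamma(y-Z)^{-1}e_j$, where the real number $\Gamma$ is chosen so that $\langle e_0,u\rangle=1$. The corner cofactor formula gives $|\Gamma|=\Theta(\det(y-Z))=O(y^{j+1})$. Define
$$\Xi=\Big\langle\Psi,\sum_i(e_*u^\dagger)_i\Psi\Big\rangle .$$
Initially $\Xi=\frac12\sqrt{(k+1)(\nu-k)}=\Theta(\nu/\sqrt N)$.

In the eigenbasis of $X$, the operator $(e_*u^\dagger)_i$ only joins inputs that differ by making entry $i$ heavy. The algorithm's final states on two such inputs have overlap at most $2\sqrt\delta$. Replacing the entries of $e_*u^\dagger$ by their moduli leaves its norm equal to $\|u\|$, which is polynomial in $n$. So at the end $|\Xi|\le2\sqrt\delta\,\nu\|u\|\le1$.

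**Rate of change.** We have $[e_*u^\dagger,X]=-b\Gamma e_*e_j^\dagger$. Also $\mathcal N(e_*)\le k+1$ at all times, because $e_*e_*^\dagger$ commutes with $X$. By (11) and Lemma 6,
$$\frac{\nu^2}N\lesssim(bT)^2\,N^{(j+1)/\alpha}\Big(k+1+\max_t\mathcal N(e_j)\Big).\tag{14}$$
Suppose $T\le c_2\nu N^{\gamma-1}$ with $c_2\le1$. Then $(bT)^2\lesssim c_2^2\,\nu N^{2\gamma-2}$, and Lemma 7 gives
$$\mathcal N(e_j)\lesssim\nu N^{(2\gamma-2)(1-2^{-j})}.$$
Since $\gamma\ge1/2$, the same bound holds for $k+1$. By (1), the right side of (14) is then
$$\lesssim c_2^2\,\nu^2N^{(j+1)/\alpha-(1-\gamma)(4-2^{1-j})}=c_2^2\,\nu^2/N .$$
This contradicts (14) for a small constant $c_2$. Thus $T=\Omega(nN^{\gamma-1})=\Omega(n^\gamma/\epsilon^{1-\gamma})$. ∎

*Proof of Theorem 1, part 2.* Lemma 5 gives the second term of $Q_\alpha$. Theorem 2 gives the first term at the stated orders below $4$, since $\gamma=1/2$ for $1<\alpha<4$. Theorem 3 gives it for $\alpha\ge4$. ∎

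## VII. Application to Tsallis Entropy

The Tsallis entropy is $(P_\alpha(\mathbf p)-1)/(1-\alpha)$. For $1/2<\alpha<1$, it can be estimated to additive error $\epsilon$ with $\widetilde O(n^{3/2-\alpha}/\epsilon)$ queries [4], or with $\widetilde O\big(\sqrt n\,(n/\epsilon)^{1/(2\alpha)}+n^{1-\alpha}/\epsilon\big)$ queries [5]. The following bound improves both and matches the lower bound of [3, Theorem 5.1].

**Corollary 1.** *For fixed $1/2<\alpha<1$, the Tsallis entropy can be estimated to additive error $\epsilon$, with probability at least $2/3$, using $\widetilde O\big((n/\epsilon)^{1/(2\alpha)}+n^{1-\alpha}/\epsilon\big)$ queries to $U_p$.*

*Proof.* The bound $P=n^{1-\alpha}$ is always valid. Use (9) with a small multiple of $\epsilon/P$ in place of $\epsilon$. ∎

## Appendix: Proof of Lemma 1

Rescale so that $\|u_\psi\|^2,\|v_\psi\|^2\le T$. There are finitely many vectors, so all spaces may be taken finite-dimensional. Let $O_\psi$ act on the first tensor factor, and put
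$$\hat v_\psi=\bot\otimes v_\psi,\qquad w_\psi=(O_\psi u_\psi+\hat v_\psi)\oplus u_\psi\oplus O_\psi\hat v_\psi .$$
Then $\|w_\psi\|^2\le6T$. Since $O_\psi$ is a Hermitian involution, expanding gives
$$\langle w_\psi,w_{\psi'}\rangle-\langle O_\psi w_\psi,O_{\psi'}w_{\psi'}\rangle=\langle u_\psi,(O_\psi-O_{\psi'})\hat v_{\psi'}\rangle+\langle\hat v_\psi,(O_{\psi'}-O_\psi)u_{\psi'}\rangle .$$
This is the right side of (3). So for a fixed unit vector $e$, the families $e\oplus O_\psi w_\psi$ and $\Theta_\psi\oplus w_\psi$ have the same Gram matrix. Hence an input-independent unitary $\mathcal V$ maps the first family to the second.

Following [12], consider the vector $K^{-1/2}(e\oplus\dots\oplus e\oplus w_\psi)$ with $K$ copies of $e$. In step $k$, apply $O_\psi$ to the last summand, and then apply $\mathcal V$ to the $k$th and last summands. After $K$ steps the vector is $K^{-1/2}(\Theta_\psi\oplus\dots\oplus\Theta_\psi\oplus w_\psi)$.

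The algorithm runs these steps with $0$ in place of $w_\psi$. Its output is within $2\sqrt{6T/K}$ of $\Theta_\psi$ tensored with a uniform state on $K$ indices. So $K=O(1+T)$ suffices. ∎
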